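\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\e}{{\mathbb{E}}}
\newcommand{\rP}{\rho^{\mathrm{P}}}
\newcommand{\rA}{\rho^{\mathrm{A}}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Poisson Queries: Tight Limits on the Revenue of a Markov Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shared compute unit is often modeled as a Markov machine (MM) that alternates between a free and a busy state and is observed through queries. Liyanaarachchi and Ulukus found the revenue-maximizing times to submit jobs to such a machine when the queries form a Poisson process and the buffer holds one job. We determine how much revenue these two restrictions can cost. We keep the rest of their model: two states, one service rate for all jobs, Poisson job arrivals and instantaneous replies. Optimizing queries and submissions jointly, with the same average query rate and the same unit buffer, multiplies their revenue by at most $2$. If the buffer limit is also removed, the factor is at most $1+\kappa\approx2.298$, where $\kappa=\max_{x>0}(1+1/x)(1-e^{-x})$. More generally, Poisson queries with a buffer of size $B$ are within a factor $(\kappa^{B+1}-1)/(\kappa^B-1)$ of adaptive queries with an unlimited buffer, and a policy with a single timer achieves this. Explicit examples show that each of these constants is the best possible, for every positive reward and penalty.
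\end{abstract}

\section{Introduction}
A user of a shared compute unit rarely sees its load directly. The user learns the load from occasional queries and must decide from these aging reports when to send work. The revenue obtained depends on when queries are sent, how many jobs can be kept waiting, and when the waiting jobs are submitted.

The work in \cite{LU} settles the last of these choices for a two-state Markov machine (MM). A resource allocator (RA) queries the MM at the points of a Poisson process and stores at most one job. It earns a reward for each job that finds the MM free and pays a penalty for each job that finds it busy. The optimal stationary rule is shown to be a threshold or a switching policy in the age of the estimate. Joint optimization of sampling and submission is posed there as future work.

It is not clear in advance that the gain from such a redesign is bounded. Poisson queries are wasted when the buffer is empty, and they are badly spaced when it is not. Moreover, revenue is a difference of two terms. A system that matches another to within constant factors in both successes and failures may still earn nothing.

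In this work, we find the largest possible gain in the model of \cite{LU}, at a fixed average query rate. Table~\ref{tab:main} lists the answers. Each entry is an upper bound for all values of the parameters, and each is approached by explicit examples. In particular, the policy of \cite{LU} always earns at least half as much as the jointly optimal unit-buffer policy, and at least $43.5\%$ as much as any policy with any buffer. We obtain these bounds without computing the jointly optimal policy. Instead, we convert the value of a Poisson system into prices for jobs, queries and time at which no policy can make a profit.

\begin{table}[t]
\centering
\caption{Supremum of the ratio of adaptive to Poisson revenue at the same average query rate.}
\label{tab:main}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc}
\hline
Poisson buffer & Adaptive buffer & Supremum\\
\hline
$1$ & $1$ & $2$\\
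$1$ & $\infty$ & $1+\kappa\approx2.298$\\
$B$ & $\infty$ & $(\kappa^{B+1}-1)/(\kappa^B-1)$\\
$\infty$ & $\infty$ & $\kappa\approx1.298$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}
The work in \cite{BU} studies tracking and job assignment for a discrete-time MM under an age of incorrect information metric. In \cite{LU0}, Poisson query rates are divided among several MMs, and jobs are submitted or rejected on arrival. The work in \cite{MBU} allows unlimited queues and controlled sampling. It submits jobs only after a free sample, and studies the age of job completion and queue stability. For tracking without jobs, state-dependent query rates are optimized in \cite{LUA1} and waiting-based queries in \cite{LUA2}. A recent survey is \cite{survey}.

Two of our ingredients have older roots. Cho and Garcia-Molina \cite{CG} showed that periodic and purely random refreshing of a cached page give freshness $(1-e^{-x})/x$ and $1/(1+x)$, respectively, where $x$ is the change rate divided by the refresh rate; see also \cite{azar}. Our $\kappa$ is the largest ratio of these two expressions. This comparison explains $\kappa$ for an RA that always has a job and submits only on a free reply. Our main task is to show that the constant survives when the RA can also submit without querying, at the risk of a penalty. Second, Miyazawa \cite{miyazawa} compared the loss probabilities of finite queues under the convex order of their service times. Lemma~\ref{lem:buffer} is a variant of the resulting comparison with the $M/M/1/B$ queue. We prove it directly, since our service times need not be independent.

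The closest work is \cite{LU}, from which we take the model and, in Appendix~\ref{app:two}, the value function. It proves optimality among stationary policies with Poisson queries and a unit buffer. We are not aware of an earlier bound on its loss against policies outside that class.

\section{System Model}
The MM is either free (state $0$) or busy (state $1$). Internal jobs make a free MM busy at rate $\alpha$, and a busy MM becomes free at rate $\beta$. External jobs reach the RA as a Poisson process of rate $\lambda$. They enter a buffer of size $B\in\{1,2,\dots,\infty\}$ if there is room, and leave it only by submission. A job submitted to a free MM earns $r$ and makes the MM busy. A job submitted to a busy MM is discarded at a cost $c$. Thus the MM is busy after every submission.

A query reveals the state instantly. The \emph{estimate} is the state just after the latest query or submission, and its \emph{age} is the time since then. At time $0$ the buffer is empty and the MM is known to be busy. Let $S(T)$, $D(T)$ and $M(T)$ count the successful submissions, the discarded submissions and the queries up to time $T$. The revenue rate of a policy is
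\begin{align}
\limsup_{T\to\infty}\frac{\e[rS(T)-cD(T)]}{T}.
\end{align}
Policies are causal, and may be randomized and history dependent. The parameters $\alpha,\beta,\lambda,r,c$ and the query rate $\mu$ are all positive. We compare three suprema of the revenue rate.
\begin{enumerate}
\item $\rP_B$ is the supremum with buffer size $B$ when the queries form an independent Poisson process of rate $\mu$.
\item $\rA_B$ is the supremum with buffer size $B$ when the RA also chooses the query times, subject to $\limsup_T\e[M(T)]/T\le\mu$.
\item $\rho^*$ is the optimum of \cite{LU}, which equals $\lambda\theta^*$ in its notation. Here $B=1$, the queries are Poisson and the policy is \emph{stationary}. That is, on accepting a job or receiving a reply, the RA schedules the submission $\tau_{i,u}\in[0,\infty]$ time units later, where $i$ is the estimate and $u$ is its age.
\end{enumerate}
Clearly $\rho^*\le\rP_1$ and $\rP_B\le\rA_B$. An unlimited buffer can imitate a finite one by never using the surplus jobs, so $\rP_B\le\rP_\infty$ and $\rA_B\le\rA_\infty$.

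We choose the time unit so that $\alpha+\beta=1$, and write
\begin{align}
\pi&=\frac{\beta}{\alpha+\beta}, & m&=\frac{\mu}{1+\mu}, & z(t)&=1-e^{-t}.
\end{align}
Under a busy estimate of age $t$, the probability that the MM is free and the mean revenue of a submission are
\begin{align}
p(t)=\pi z(t),\qquad g(t)=(r+c)p(t)-c.
\end{align}
Whatever its present state, an MM that receives no submission is free $t$ time units later with probability at least $p(t)$.

\section{Main Results}
Define
\begin{align}
f(x)=\Big(1+\frac1x\Big)z(x),\qquad \kappa=\max_{x>0}f(x).
\end{align}
The derivative $f'(x)$ has the sign of $1+x+x^2-e^x$. The function $(e^x-1-x)/x^2$ increases from $1/2$ to $\infty$. Hence the maximum is attained at the unique positive root $x_*\approx1.7933$ of $e^x=1+x+x^2$, and $\kappa\approx1.2984$. For finite $B$ and $\eta>0$, let
\begin{align}
K_B(\eta)=\frac{1+\eta+\dots+\eta^{B}}{1+\eta+\dots+\eta^{B-1}}.
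\end{align}
We abbreviate $K_B=K_B(\kappa)=(\kappa^{B+1}-1)/(\kappa^B-1)$ and set $K_\infty=\kappa$.

We begin with a weak duality bound, in which $a$, $b$ and $w$ are the prices of a job, a query and a unit of time.

\begin{lemma}\label{lem:dual}
Suppose $a\in[0,r]$ and $b,w\ge0$ satisfy
\begin{align}
(r-a)p(t)\le b+wt,\qquad g(t)-a\le wt \label{eq:dual}
\end{align}
for all $t\ge0$. Then every policy with $\e[M(T)]<\infty$ satisfies
\begin{align}
\e[rS(T)-cD(T)]\le{}& a\,\e[S(T)+D(T)]\nonumber\\
&+b\,\e[M(T)]+wT,
\end{align}
even if it knows all job arrival times in advance. In particular, $\rA_\infty\le\lambda a+\mu b+w$.
\end{lemma}

Lemma~\ref{lem:dual} is proved in Appendix~\ref{app:dual}.

We obtain suitable prices from a simple family of Poisson policies. The \emph{timer policy} with parameter $\Gamma\in(0,\infty]$ handles the jobs in order. When a job reaches the head of the buffer, a timer is set to $\Gamma$. Each busy reply restarts the timer. The job is submitted at the first free reply or when the timer expires, whichever comes first. For $B=1$, this is the stationary policy with $\tau_{0,0}=0$ and $\tau_{i,u}=\Gamma$ otherwise.

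Let $1/\nu_\Gamma$ be the mean time to submission, and $R_\Gamma$ the mean revenue, of a job whose timer starts while the MM is busy. Conditioning on the first query gives
\begin{align}
\frac1{\nu_\Gamma}&=\int_0^\Gamma e^{-\mu x}\Big[1+\frac{\mu(1-p(x))}{\nu_\Gamma}\Big]dx,\label{eq:nu}\\
R_\Gamma&=e^{-\mu\Gamma}g(\Gamma)+\int_0^\Gamma\!\mu e^{-\mu x}\big[R_\Gamma+(r-R_\Gamma)p(x)\big]dx.\label{eq:R}
\end{align}
If jobs are always available at price $a$, the best profit rate of a timer policy is
\begin{align}
\psi(a)=\sup_{\Gamma\in(0,\infty]}\nu_\Gamma(R_\Gamma-a).\label{eq:psi}
\end{align}
The next lemma is the main step of the paper.

\begin{lemma}\label{lem:key}
For every $a\in[0,r]$, there are $b,w\ge0$ that satisfy \eqref{eq:dual} and $\mu b+w\le\kappa\,\psi(a)$.
\end{lemma}

It remains to account for the jobs lost at a finite buffer.

\begin{lemma}\label{lem:buffer}
Consider a policy that handles the jobs in order with a finite buffer $B$. Suppose that, conditionally on the entire past,
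\begin{enumerate}
\item[(i)] whenever the buffer is nonempty, the mean time to the next submission is at most $1/\nu$, and
\item[(ii)] a job that reaches the head of the buffer has mean revenue at least $R$.
\end{enumerate}
If $R\ge0$, the revenue rate is at least $\lambda R/K_B(\lambda/\nu)$. The timer policy satisfies (i) and (ii) with $\nu=\nu_\Gamma$ and $R=R_\Gamma$.
\end{lemma}

Lemmas~\ref{lem:key} and \ref{lem:buffer} are proved in Appendices~\ref{app:key} and \ref{app:buffer}. Choosing the job price so that the load $\lambda/\nu_\Gamma$ equals $\kappa$, whenever this is possible, leads to our first theorem.

\begin{theorem}\label{thm:main}
For all parameters and every $B\in\{1,2,\dots,\infty\}$,
\begin{align}
\rA_\infty\le K_B\,\rP_B,\qquad \rA_\infty\le(1+\kappa)\rho^*.
\end{align}
Moreover, there is one $\Gamma$, independent of $B$, whose timer policy earns at least $\rA_\infty/K_B$ for every finite $B$. These bounds remain valid if the adaptive RA knows all job arrival times in advance.
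\end{theorem}

The bound carries over to several machines, the other extension proposed in \cite{LU}.

\begin{corollary}\label{cor:many}
Consider finitely many independent MMs, each with its own $\alpha,\beta,r,c$, that share a Poisson job stream of rate $\lambda$ and a query budget $\mu$. Any policy, even with adaptive queries, adaptive routing and a common unlimited buffer, earns at most
\begin{align}
(1+\kappa)\sup\sum_j\rho_j^*(\lambda_j,\mu_j).
\end{align}
Here $\rho^*_j$ is the optimum of \cite{LU} for machine $j$, and the supremum is over positive rates with $\sum_j\lambda_j=\lambda$ and $\sum_j\mu_j=\mu$.
\end{corollary}

The sum in Corollary~\ref{cor:many} is earned by routing the jobs at random and running the policy of \cite{LU} with one unit buffer per machine. Theorem~\ref{thm:main} and Corollary~\ref{cor:many} are proved in Appendix~\ref{app:main}.

Next, we show that the constants cannot be lowered. This requires a bound on all Poisson policies, stationary or not.

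\begin{lemma}\label{lem:poisson}
If $c\ge r\beta/\alpha$, then $\rP_\infty\le r\pi m$ and, for finite $B$,
\begin{align}
\rP_B\le r\lambda\Big(\frac{1}{K_B(\lambda/(\pi m))}+\pi\Big).
\end{align}
\end{lemma}

\begin{theorem}\label{thm:tight}
Let $c\ge r\beta/\alpha$, $\mu=1/x_*$ and $\lambda=\mu\pi z(x_*)$. Then $\rA_\infty=r\lambda$, $\rP_\infty=r\lambda/\kappa$ and, for finite $B$,
\begin{align}
\frac1{K_B}\le\frac{\rP_B}{\rA_\infty}\le\frac1{K_B}+\pi.
\end{align}
Consequently, for any fixed $r$, $c$ and $B$, the supremum of $\rA_\infty/\rP_B$ over $\alpha,\beta,\lambda,\mu$ is $K_B$, and that of $\rA_\infty/\rho^*$ is $1+\kappa$.
\end{theorem}

Lemma~\ref{lem:poisson} and Theorem~\ref{thm:tight} are proved in Appendices~\ref{app:poisson} and \ref{app:tight}.

Finally, we keep the unit buffer and change only the sampling. This is the joint optimization problem raised in \cite{LU}, under a query budget.

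\begin{theorem}\label{thm:two}
For all parameters, $\rA_1\le2\rho^*$. For any fixed $r$ and $c$, the suprema of $\rA_1/\rho^*$ and $\rA_1/\rP_1$ over $\alpha,\beta,\lambda,\mu$ both equal $2$.
\end{theorem}

Theorem~\ref{thm:two} is proved in Appendix~\ref{app:two}.

\begin{remark}
The two families of examples exploit different weaknesses. In Theorem~\ref{thm:two}, about half of the Poisson queries meet an empty buffer, and the adaptive RA wins by querying only when it has a job. In Theorem~\ref{thm:tight}, it wins by spacing the queries evenly and storing enough jobs to use nearly every free reply.
\end{remark}

\section{Numerical Results}
The values in this section are evaluations of our formulas. For $B=1,2,3,5,10$, the factor $K_B$ is $2.298$, $1.734$, $1.549$, $1.409$ and $1.322$, respectively. Thus, a second buffer place raises the guaranteed share of $\rA_\infty$ from $43.5\%$ to about $57.7\%$. With Poisson queries, the guarantee stops at $1/\kappa\approx77.0\%$, however large the buffer.

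This last gap occurs at ordinary parameters. Consider the MM with $\alpha=0.5$, $\beta=0.3$, $r=2$ and $c=3$ from the experiments in \cite{LU}, with $\lambda=0.3$ and $\mu=0.5$ in the same time unit. Lemmas~\ref{lem:buffer} and \ref{lem:poisson} give
\begin{align}
\rP_\infty=\frac{r\beta\mu}{\alpha+\beta+\mu}\approx0.2308.
\end{align}
The periodic policy of Appendix~\ref{app:tight} gives
\begin{align}
\rA_\infty\ge r\mu\pi\big(1-e^{-(\alpha+\beta)/\mu}\big)\approx0.2993.
\end{align}
The ratio of these values is $f(1.6)\approx1.297$, which is within $0.2\%$ of the worst case $\kappa$.

\section{Conclusion}
We determined the largest factor by which the revenue in \cite{LU} can be improved at the same query rate. It is $2$ when the sampling is redesigned, and $1+\kappa$ when the buffer limit is also removed. We also found the exact worst-case loss of Poisson queries with each buffer size, measured against the unrestricted optimum. When both systems have the same buffer size $2\le B<\infty$, our results bound the ratio by $K_B$ but do not give its exact supremum. Delayed replies, machines with more states, and a separate service rate for external jobs are not covered by our proofs.

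\appendices

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Call each query or submission an action. Let $T_1\le T_2\le\cdots$ be the action times, with $T_0=0$. Let $\mathcal F_n$ be generated by all job arrival times, all internal randomness of the RA, and the outcomes of the first $n$ actions. The RA learns nothing about the MM between actions. Hence $T_n$ and the type of the $n$th action are $\mathcal F_{n-1}$-measurable.

Let $Z_n$ be $-b$ if action $n$ is a query, and its revenue minus $a$ if it is a submission. Let $\Phi_n$ be $r-a$ if the estimate after action $n$ is free, and $0$ otherwise. We claim that, on $\{T_n\le T\}$,
\begin{align}
\e[Z_n+\Phi_n-\Phi_{n-1}\mid\mathcal F_{n-1}]\le w(T_n-T_{n-1}).\label{eq:step}
\end{align}
Put $t=T_n-T_{n-1}$. If the previous estimate is busy, the left side is $(r-a)p(t)-b$ for a query and $g(t)-a$ for a submission, so \eqref{eq:dual} applies. If it is free, then $Z_n+\Phi_n\le r-a=\Phi_{n-1}$ for either action.

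Multiply \eqref{eq:step} by the indicator of $\{T_n\le T\}\in\mathcal F_{n-1}$, take expectations and sum over $n$. The terms are bounded and the number of actions up to $T$ has finite mean, so the sum telescopes. Since $\Phi_0=0$ and $\Phi_n\ge0$, the first claim follows. The second follows from $\e[S(T)+D(T)]\le\lambda T$.

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
\subsection{Two Preliminary Facts}
Solving \eqref{eq:nu} and \eqref{eq:R} gives
\begin{align*}
\nu_\Gamma(R_\Gamma-a)=\frac{e^{-\mu\Gamma}(g(\Gamma)-a)+(r-a)\int_0^\Gamma\mu e^{-\mu x}p(x)dx}{(1-e^{-\mu\Gamma})/\mu}.
\end{align*}
The integral equals $\pi(1-m)(1-e^{-\mu\Gamma})-me^{-\mu\Gamma}p(\Gamma)$, and $\mu(1-m)=m$. Therefore,
\begin{align}
\nu_\Gamma(R_\Gamma-a)&=(r-a)\pi m+\frac{\mu\,d_a(\Gamma)}{e^{\mu\Gamma}-1},\label{eq:profit}\\
d_a(t)&=g(t)-a-(r-a)m\,p(t).\label{eq:d}
\end{align}
The last term of \eqref{eq:profit} is zero at $\Gamma=\infty$, where $\nu_\infty=\pi m$ and $R_\infty=r$. In particular, $\psi(a)\ge0$ for $a\in[0,r]$.

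Next, let $k=\kappa-1$. We claim that, for $0<\mu\le1/k$ and $s\ge0$,
\begin{align}
(1+\mu)\big(z(s)+k(1-\mu s)\big)\le\kappa.\label{eq:elem}
\end{align}
The left side is largest when $e^{-s}=k\mu$. There it equals $\kappa+\mu(\kappa-k\chi(\mu))$, where
\begin{align}
\chi(\mu)=(1+\mu)(1-\ln(k\mu)).
\end{align}
So it suffices to show that $\chi\ge\kappa/k$ on $(0,1/k]$. We have $\chi'(\mu)=-\ln(k\mu)-1/\mu$ and $\chi''(\mu)=(1-\mu)/\mu^2$. The equation for $x_*$ gives $\kappa=(1+x_*)^2e^{-x_*}$ and $k=x_*e^{-x_*}$. Hence $\chi'(1/x_*)=0$ and $\chi(1/x_*)=\kappa/k$. Since $1/x_*<1$ and $\chi$ is convex on $(0,1]$, the bound holds on $(0,1]$. On $[1,1/k]$, $\chi$ is concave and $\chi(1/k)=\kappa/k$, so the bound holds there too.

\subsection{Choice of the Prices}
If $a=r$, take $b=w=0$. Otherwise, choose the unit of money so that $(r-a)\pi=1$. Then $(r-a)p(t)=z(t)$, and
\begin{align}
G(t):=g(t)-a=z(t)-(c+a)(1-p(t)).
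\end{align}
Thus $G<z$, $G'\ge z'$ and $G(0)<0$. Set
\begin{align}
w=\max\Big\{e^{-1/\mu},\ \sup_{t>0}\frac{G(t)}t\Big\},\qquad s=-\ln w,
\end{align}
and $b=z(s)-ws$. Then $w\le1$ and $0\le s\le1/\mu$. The line $b+wt$ is tangent to the concave function $z$ at $s$. Hence $b\ge0$ and \eqref{eq:dual} holds. It remains to bound
\begin{align}
U:=\mu b+w=\mu z(s)+(1-\mu s)w.
\end{align}

Write $\psi=\psi(a)$. By \eqref{eq:profit} with $\Gamma=\infty$, we have $\psi\ge m$. If $w=e^{-1/\mu}$, then $U=mf(1/\mu)\le\kappa\psi$ and we are done.

Otherwise, $w$ is the supremum of $G(t)/t$. This ratio tends to $-\infty$ at $0$ and to $0$ at $\infty$, so the supremum is attained at some $t\in(0,\infty)$, which we now fix. We have $w=G(t)/t<1$ and $w=G'(t)\ge e^{-t}$. Therefore,
\begin{align}
0<s\le t.\label{eq:st}
\end{align}
Put $\zeta=z(t)$ and $v=\mu t$. For $y\le\zeta$, define
\begin{align}
L(y)=m+\frac{\mu\max\{y-m\zeta,0\}}{e^v-1}.
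\end{align}
Since $wt=G(t)\le\zeta$, equation \eqref{eq:profit} with $\Gamma\in\{t,\infty\}$ gives $\psi\ge L(wt)$.

The function $L$ is constant for $y\le m\zeta$ and affine on $[m\zeta,\zeta]$, with
\begin{align}
L(m\zeta)=m,\qquad L(\zeta)=m\Big(1+\frac{\zeta}{e^v-1}\Big).
\end{align}
So, to show that a nondecreasing affine function of $y$ lies below $L$ or $\kappa L$ for all $y\le\zeta$, it suffices to check these two points.

\subsection{Bounding $U$}
\textbf{Case 1 ($\mu\ge1/k$):} Since $z(s)\le s$ and $w\le1$, we have $U\le1$. Also $1/m=1+1/\mu\le\kappa$. Hence $U\le\kappa m\le\kappa\psi$.

\textbf{Case 2 ($s\le1/(1+\mu)$):} We first show that $y/t\le L(y)$ for $y\le\zeta$. At $y=m\zeta$, this follows from $\zeta\le t$. At $y=\zeta$, the inequality $\frac1{e^x-1}+\frac12=\frac12\coth\frac x2\ge\frac1x$ gives
\begin{align}
\frac{L(\zeta)}{m\zeta}=1+\frac1{e^t-1}+\frac1{e^v-1}\ge\frac1t+\frac1v=\frac1{mt}.
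\end{align}
Taking $y=wt$ yields $w\le\psi$. Since $e^s-1-s\le s^2$ on $[0,1]$,
\begin{align}
\frac Uw=1+\mu(e^s-1-s)\le1+\frac{\mu}{(1+\mu)^2}\le\frac54.
\end{align}
As $\kappa\ge f(1)>5/4$, we get $U\le\kappa\psi$.

\textbf{Case 3 ($\mu<1/k$ and $s>1/(1+\mu)$):} Now $C=(1+\mu)(1-\mu s)$ lies in $[0,1]$. Define
\begin{align}
\tilde U(y)=\mu z(s)+(1-\mu s)\frac yt,
\end{align}
so that $U=\tilde U(wt)$. By \eqref{eq:st} and concavity, $\zeta/t\le z(s)/s$. Hence
\begin{align}
\frac{\tilde U(m\zeta)}m\le(1+\mu)z(s)+(1-\mu s)\frac{z(s)}s=f(s)\le\kappa.
\end{align}
For the other point, \eqref{eq:elem} gives $(1+\mu)z(s)\le\kappa-kC\le\kappa-kC\zeta$. Also, $f(v)\le\kappa$ is equivalent to $1/v-k\le\kappa/(e^v-1)$. Therefore,
\begin{align}
\frac{\tilde U(\zeta)}m&=(1+\mu)z(s)+\frac{C\zeta}v\le\kappa+C\zeta\Big(\frac1v-k\Big)\nonumber\\
&\le\kappa\Big(1+\frac\zeta{e^v-1}\Big)=\frac{\kappa L(\zeta)}m.
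\end{align}
So $\tilde U\le\kappa L$ for all $y\le\zeta$, and $U\le\kappa L(wt)\le\kappa\psi$.

\section{Proof of Lemma~\ref{lem:buffer}}\label{app:buffer}
Let $\eta=\lambda/\nu$. Let $Q_n$ be the mean time in $[0,T]$ during which the buffer holds at least $n$ jobs, so that $Q_0=T$.

Fix $1\le n\le B$. The times with at least $n$ jobs are covered by intervals of two kinds. The first kind starts at an arrival that raises the count from $n-1$ to $n$. The second kind starts at a submission that leaves at least $n$ jobs. Each interval ends at the next submission, so by (i) its conditional mean length is at most $1/\nu$.

The buffer starts empty. Hence each submission that lowers the count from $j+1$ to $j$ can be matched with a distinct earlier arrival that raised it from $j$ to $j+1$. The number of intervals that start by time $T$ is therefore at most the number of accepted arrivals that found at least $n-1$ jobs. The latter has mean $\lambda(Q_{n-1}-Q_B)$. This gives
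\begin{align}
Q_n\le\eta\,(Q_{n-1}-Q_B),\qquad 1\le n\le B.
\end{align}
Equivalently, $Q_{n-1}\ge Q_B+Q_n/\eta$. Iterating from $n=B$ down to $n=1$ yields $T\ge Q_B\sum_{j=0}^B\eta^{-j}$. So the mean number of accepted jobs satisfies
\begin{align}
\lambda(T-Q_B)\ge\frac{\lambda T}{K_B(\eta)}.
\end{align}
All but at most $B$ of them reach the head by time $T$, and at most one of those is still unsubmitted at $T$. By (ii), the mean revenue up to $T$ is at least $R(\lambda T/K_B(\eta)-B)-r$. This proves the bound.

Now consider the timer policy, and condition on the past, including the true state of the MM. The mean time to submission is the right side of \eqref{eq:nu} with two changes. The upper limit becomes the remaining timer value, which is at most $\Gamma$, and $p(x)$ becomes a probability that is at least $p(x)$. Neither change increases the integral, so (i) holds. For a job that has just reached the head, only the second change occurs in \eqref{eq:R}, including inside $g(\Gamma)$. Since $R_\Gamma\le r$, it does not decrease the right side, so (ii) holds.

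\section{Proof of Theorem~\ref{thm:main} \& Corollary~\ref{cor:many}}\label{app:main}
We first show that \eqref{eq:psi} has a unique maximizer $\Gamma(a)\in(0,\infty]$ that is continuous in $a\in[0,r]$. By \eqref{eq:d},
\begin{align}
d_a(t)=\big(r+c-(r-a)m\big)p(t)-c-a,
\end{align}
which is strictly increasing and strictly concave in $t$, with $d_a(0)\le-c$. Hence \eqref{eq:profit} is continuous on $[0,r]\times(0,\infty]$ and tends to $-\infty$ as $\Gamma\to0$, uniformly in $a$. So maximizers exist, and they all lie in one compact set $[\Gamma_0,\infty]$ with $\Gamma_0>0$.

If $d_a(\infty)\le0$, the only maximizer is $\infty$. Otherwise, $\varepsilon=\max_t d_a(t)/(e^{\mu t}-1)$ is positive. The maximizers are then the zeros of $d_a(t)-\varepsilon(e^{\mu t}-1)$. This function is nonpositive and strictly concave, so it has only one zero. Uniqueness and compactness imply that $\Gamma(a)$ is continuous. By \eqref{eq:nu}, so is $\nu_{\Gamma(a)}$. Note that $\Gamma(r)=\infty$, because $d_r=g-r<0$.

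Choose $a$ as follows. If $\kappa\nu_{\Gamma(r)}\ge\lambda$, let $a=r$. Otherwise, if $\kappa\nu_{\Gamma(0)}\le\lambda$, let $a=0$. In the remaining case, the intermediate value theorem gives an $a$ with $\kappa\nu_{\Gamma(a)}=\lambda$.

Write $\nu=\nu_{\Gamma(a)}$ and $R=R_{\Gamma(a)}$. Since $\psi(a)\ge0$, we have $R\ge a\ge0$, and $R=r$ in the first case. With $b,w$ from Lemma~\ref{lem:key}, all three cases give
\begin{align}
\lambda a+\mu b+w\le\lambda a+\kappa\nu(R-a)=\min\{\lambda,\kappa\nu\}R.\label{eq:upper}
\end{align}

Let $B$ be finite and $\eta=\lambda/\nu$. The identities
\begin{align}
K_B(\eta)=1+\frac1{\sum_{j=1}^B\eta^{-j}},\qquad \frac{K_B(\eta)}\eta=1+\frac1{\sum_{j=1}^B\eta^{j}}
\end{align}
show that $K_B(\eta)$ is increasing and $K_B(\eta)/\eta$ is decreasing. Using the first fact for $\eta\le\kappa$ and the second for $\eta\ge\kappa$, we obtain
\begin{align}
\min\{\lambda,\kappa\nu\}R\le K_B\cdot\frac{\lambda R}{K_B(\eta)}.\label{eq:lower}
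\end{align}
By Lemma~\ref{lem:buffer}, the timer policy with parameter $\Gamma(a)$ earns at least the last fraction. Together with \eqref{eq:upper} and Lemma~\ref{lem:dual}, this proves the theorem for finite $B$. For $B=1$ the timer policy is stationary, which gives the bound in terms of $\rho^*$. The case $B=\infty$ follows from $\rP_\infty\ge\rP_B$ and $K_B\to\kappa$.

For the corollary, fix a policy. Choose horizons along which the mean revenue per unit time tends to its limit superior. Pass to a subsequence along which the mean submission and query rates of each machine $j$ converge, to $\bar\lambda_j$ and $\bar\mu_j$. Then $\sum_j\bar\lambda_j\le\lambda$ and $\sum_j\bar\mu_j\le\mu$. For $\delta\in(0,1)$, choose positive $\lambda_j\ge(1-\delta)\bar\lambda_j$ and $\mu_j\ge(1-\delta)\bar\mu_j$ with sums $\lambda$ and $\mu$.

By \eqref{eq:upper} and \eqref{eq:lower}, converted to a common time unit, machine $j$ has prices that satisfy \eqref{eq:dual} and
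\begin{align}
\lambda_ja_j+\mu_jb_j+w_j\le(1+\kappa)\rho_j^*(\lambda_j,\mu_j).
\end{align}
Lemma~\ref{lem:dual} applies to machine $j$ if we count the random clocks of the other machines as internal randomness of the RA. So the revenue rate is at most $\sum_j(\bar\lambda_ja_j+\bar\mu_jb_j+w_j)$, which is at most $\frac{1+\kappa}{1-\delta}\sum_j\rho_j^*(\lambda_j,\mu_j)$. Let $\delta\to0$.

\section{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}
Fix a Poisson policy, and let $\nu=\pi m$. In this proof, all times and counts are expectations over $[0,T]$. Let $F$ be the time during which the MM is free, and $\hat F$ the time during which the estimate is free. Let $S$ and $D$ count the successful and the discarded submissions.

The MM starts busy, so it leaves the free state no more often than it enters it. Thus $\alpha F+S\le\beta(T-F)$, that is,
\begin{align}
F\le\pi T-S.\label{eq:flow}
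\end{align}
There are $\mu F$ free replies. Each is superseded no later than the next query, which comes after a mean time $1/\mu$. Hence $\hat F\le F\le\pi T$.

A submission under a busy estimate succeeds with conditional probability at most $\pi$. So such submissions contribute at most $\frac{\pi}{1-\pi}D=\frac\beta\alpha D$ successes. Each submission under a free estimate can be matched with the latest reply. These replies are distinct, because a submission makes the estimate busy. Therefore $S\le\mu F+\frac\beta\alpha D$. With \eqref{eq:flow}, this gives $S\le\nu T+\frac\beta\alpha D$. Since $c\ge r\beta/\alpha$, we get $rS-cD\le r\nu T$, which proves the first bound.

Now let $B$ be finite. Let $P_n$ be the time with exactly $n$ jobs in the buffer. Let $F_n$ and $\hat F_n$ be the corresponding parts of $F$ and $\hat F$, and let $S_n$ and $D_n$ count the submissions made from $n$ jobs. For $1\le n\le B$, the state ``$n$ jobs and a free MM'' is entered only by a service completion or by a job arrival. Hence
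\begin{align}
\alpha F_n+S_n\le\beta(P_n-F_n)+\lambda F_{n-1}.
\end{align}
Consider a submission from $n$ jobs under a free estimate. Either the latest reply arrived with $n$ jobs present, or the count has risen from $n-1$ to $n$ since that reply. Matching as before,
\begin{align}
S_n\le\mu F_n+\lambda\hat F_{n-1}+\tfrac\beta\alpha D_n.
\end{align}
Eliminating $F_n$ gives $S_n\le\nu P_n+e_n$, where
\begin{align}
e_n=\frac{\mu\lambda F_{n-1}+\lambda\hat F_{n-1}+\frac\beta\alpha D_n}{1+\mu}\ge0.
\end{align}
These terms satisfy $\sum_ne_n\le\lambda\pi T+\frac\beta\alpha D$. We also have $S_n\le\lambda P_{n-1}$, because each step from $n$ to $n-1$ jobs is preceded by a step from $n-1$ to $n$.

Let $\eta=\lambda/\nu$ and $\Sigma=\sum_{j=0}^B\eta^j$. Define the weights
\begin{align}
\omega_n=\frac1\Sigma\sum_{j=0}^{B-n}\eta^j\in[0,1],\qquad 0\le n\le B+1,
\end{align}
so that $\omega_0=1$ and $\omega_{B+1}=0$. For $0\le n\le B$, we have $\omega_n=1/\Sigma+\eta\,\omega_{n+1}$, and therefore
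\begin{align}
\nu(1-\omega_n)+\lambda\omega_{n+1}=\nu\Big(1-\frac1\Sigma\Big)=\frac\lambda{K_B(\eta)}.
\end{align}
Averaging the two bounds on $S_n$ with these weights yields
\begin{align}
S&\le\sum_{n=1}^B\big[(1-\omega_n)(\nu P_n+e_n)+\omega_n\lambda P_{n-1}\big]\nonumber\\
&\le\frac{\lambda T}{K_B(\eta)}+\lambda\pi T+\frac\beta\alpha D.
\end{align}
Multiplying by $r$ and using $c\ge r\beta/\alpha$ proves the second bound.

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
Consider the following \emph{periodic policy}, for arbitrary parameters. It queries $1/\mu$ time units after a job reaches the head of the buffer, and every $1/\mu$ time units thereafter. It submits the job at the first free reply. Queries are at least $1/\mu$ apart, so the budget is met, and every job earns $r$.

Let $\nu=\mu p(1/\mu)$. After a busy reply, the mean time to submission is $1/\nu$. If the next query is $x\le1/\mu$ time units away, the mean time to submission is at most
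\begin{align}
x+\frac{1-p(x)}\nu\le\frac1\nu,
\end{align}
because $p(x)\ge\nu x$ by concavity. Applying Lemma~\ref{lem:buffer} and letting $B\to\infty$ gives
\begin{align}
\rA_\infty\ge r\min\{\lambda,\mu p(1/\mu)\}.
\end{align}

For the parameters of the theorem, $\lambda=\mu p(1/\mu)$. No policy earns more than $r\lambda$, so $\rA_\infty=r\lambda$. Furthermore, $\lambda/(\pi m)=f(x_*)=\kappa$. Lemma~\ref{lem:poisson} now gives the upper bounds on $\rP_B$ and $\rP_\infty$, and Theorem~\ref{thm:main} gives the lower bounds.

For fixed $r$ and $c$, the condition $c\ge r\beta/\alpha$ holds for all small $\pi$. Letting $\pi\to0$ shows that the supremum of $\rA_\infty/\rP_B$ is $K_B$. The statement for $\rho^*$ follows from $\rA_\infty/(1+\kappa)\le\rho^*\le\rP_1$.

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
\subsection{The Value Function of the Poisson System}
We use the value function of \cite[Theorem 2]{LU} with holding cost $\rho=\rho^*>0$ per unit time, written in terms of the probability $q$ that the MM is free. After $x$ time units without an action, this probability is $q_x=\pi+(q-\pi)e^{-x}$. For $\tau\in[0,\infty]$, define
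\begin{align}
J(q,\tau,y)={}&e^{-\mu\tau}\big((r+c)q_\tau-c\big)\nonumber\\
&+\int_0^\tau e^{-\mu x}\big[\mu(y+(r-y)q_x)-\rho\big]dx.
\end{align}
This is the net revenue from scheduling the submission $\tau$ time units ahead, if a free reply is worth $r$ and a busy reply is worth $y$.

The coefficient of $y$ in $J(0,\tau,y)$ lies in $[0,1-\pi/(1+\mu)]$, and $J\le r$ whenever $y\le r$. So $y\mapsto\max_\tau J(0,\tau,y)$ is a contraction of $(-\infty,r]$. Let $V\le r$ be its fixed point, and let
\begin{align}
H(q)=\max_{\tau\in[0,\infty]}J(q,\tau,V).
\end{align}
Then $H(0)=V$ and $H(1)=r$. As a maximum of affine functions of $q$ with bounded slopes, $H$ is convex and Lipschitz. Set
\begin{align}
h(t)=H(p(t)),\qquad \ell(t)=V+(r-V)p(t).
\end{align}
We claim that, for $0\le t\le s$ and $A\sim\mathrm{Exp}(\lambda)$,
\begin{align}
\max\Big\{g(s),\ \ell(s)-\frac\rho\mu\Big\}-\rho(s-t)&\le h(t),\label{eq:h1}\\
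\e[h(A)]&\le\frac\rho\lambda.\label{eq:h2}
\end{align}

The choice $\tau=0$ gives $h\ge g$. The choice $\tau=\infty$ gives $h\ge\ell-\rho/\mu$, because $\ell$ is nondecreasing. Restricting the maximum to $\tau\ge\delta$ gives
\begin{align*}
h(t)\ge e^{-\mu\delta}h(t+\delta)+\int_0^\delta e^{-\mu x}[\mu\ell(t+x)-\rho]dx.
\end{align*}
Letting $\delta\to0$, we get $h'\le\rho-\mu(\ell-h)$ almost everywhere. Convexity of $H$ gives $h\le\ell$. Hence $h'\le\rho$ almost everywhere, and \eqref{eq:h1} follows because $h$ is Lipschitz.

For \eqref{eq:h2}, consider the stationary policy that always uses the smallest maximizing $\tau$. It submits at once on a free reply. Its net revenue after a busy reply solves $y=J(0,\tau,y)$ for that $\tau$, and so equals $V$. Thus its net revenue from any $q$ is $H(q)$, and its holding times have finite mean.

Let $A$ be the time from a submission to the next arrival, and let $\hat q$ be the probability that the MM is free at that arrival, given the observations of the RA. The revenue rate of this policy is at most $\rho$. By the renewal-reward theorem, $\e[H(\hat q)]\le\rho\,\e[A]=\rho/\lambda$. Since $\e[\hat q\mid A]=p(A)$, Jensen's inequality gives \eqref{eq:h2}.

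\subsection{The Upper Bound}
Fix an adaptive unit-buffer policy and a horizon $T$. After $T$, let it stop querying and make one last submission as soon as it has a job. The submissions divide time into cycles. The number of cycles has finite mean, and their total length has mean at most $T+1/\lambda$.

Charge $\rho/\mu$ for each query and $\rho$ for each unit of time in which a job is held. Consider one cycle. Condition on the past at its start and, as in Appendix~\ref{app:dual}, on all job arrival times and the internal randomness of the RA. Let $A$ be the time from the start of the cycle to its first arrival.

Suppose the RA holds the job and has a busy estimate of age $t$. We claim that its mean net revenue in the rest of the cycle is at most $h(t)$. Its next action occurs at a determined age $s\ge t$. A submission yields $g(s)-\rho(s-t)$. For a query, credit the RA with $h(0)=V$ if the reply is busy, and with $r$, the most it can still earn, if the reply is free. This yields $\ell(s)-\rho/\mu-\rho(s-t)$. Both values are at most $h(t)$ by \eqref{eq:h1}. The claim follows by iterating, since $h$ is bounded and the number of actions has finite mean.

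If no query precedes the arrival, the mean net revenue of the cycle is thus at most $h(A)$. Whether a query precedes the arrival is determined by the conditioning. If one does, reveal the state of the MM at the arrival to the RA, which may ignore it. Queries do not affect the MM, so this state is free with probability $p(A)$. At least one query has been paid for, so the mean net revenue is at most
\begin{align}
-\frac\rho\mu+p(A)r+(1-p(A))V=\ell(A)-\frac\rho\mu\le h(A).
\end{align}

Given only the past at the start of the cycle, $A\sim\mathrm{Exp}(\lambda)$. By \eqref{eq:h2}, the mean net revenue is then at most $\rho\,\e[A]$. So the mean revenue of the cycle is at most $\rho/\mu$ times its mean number of queries plus $\rho$ times its mean length. The last submission loses at most $c$. Summing over the cycles gives
\begin{align}
\e[rS(T)-cD(T)]\le\frac\rho\mu\e[M(T)]+\rho\Big(T+\frac1\lambda\Big)+c.
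\end{align}
Dividing by $T$ and using the query budget, we obtain $\rA_1\le2\rho^*$.

\subsection{Tightness}
Fix $t>0$ and let $\lambda=\mu p(t)$. Let the RA query $t$ time units after accepting a job and every $t$ time units thereafter, and submit at the first free reply. Each query finds the MM free with conditional probability at least $p(t)$. So a job needs at most $1/p(t)$ queries on average, and the query rate is at most $\lambda/p(t)=\mu$. The mean cycle length is at most $1/\lambda+t/p(t)=(1+\mu t)/\lambda$. Hence $\rA_1\ge r\lambda/(1+\mu t)$.

Here $\lambda/(\pi m)=(1+\mu)z(t)$. When $\pi$ is small enough that $c\ge r\beta/\alpha$, Lemma~\ref{lem:poisson} gives
\begin{align}
\frac{\rP_1}{\rA_1}\le(1+\mu t)\Big(\frac1{1+(1+\mu)z(t)}+\pi\Big).
\end{align}
Take $t=\mu^{-1/2}$ and let $\mu\to0$ and $\pi\to0$. The right side tends to $1/2$. Since $\rA_1/2\le\rho^*\le\rP_1$, both suprema equal $2$.

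\end{document}
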